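# Learning DNF from Random Walks: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bshouty, Mossel, O'Donnell and Servedio proved that DNF formulas can be learned in polynomial time from a labeled random walk on the hypercube. We give a short, self-contained proof of their theorem. One identity, involving the parity of the coordinates updated by the walk, shows how to find a correction to any inaccurate hypothesis. The only outside facts used are the orthonormality of the parity functions and Hoeffding's inequality.

# 1 Introduction

## 1.1 Motivation

The problem of learning DNF formulas goes back to Valiant [16], and no polynomial time algorithm is known for it even when the examples are independent and uniform. Jackson [10] gave such an algorithm for a learner who may choose the points to be labeled. Bshouty, Mossel, O'Donnell and Servedio [4] then showed that no choosing is needed: it is enough to watch the labels along a random walk.

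Their proof is a chain of reductions that ends in Jackson's algorithm, so a complete account of it must include a boosting algorithm and its analysis. Our aim is a proof that is short with everything written out.

## 1.2 Our results: a direct proof

We prove the main theorem of [4] in full.

**Theorem 1** *There is an algorithm which, given $\epsilon,\delta\in(0,1)$ and the Random Walk oracle for an $s$-term DNF $f$ on $n$ variables, with probability at least $1-\delta$ outputs a hypothesis $h$ with $\Pr_x[h(x)\neq f(x)]\le\epsilon$ in time $\mathrm{poly}(n,s,1/\epsilon,\log(1/\delta))$.*

The learner keeps a $[0,1]$-valued approximation $g$ to $f$ and repeatedly corrects one large Fourier coefficient of $r=f-g$. To find one, it watches the walk move from $x$ to $y$ while a uniformly random set $R$ of coordinates is rerandomized. It gives each set $I$ the score

$$W(I)=\mathbf E\big[r(x)\,r(y)\,(-1)^{|I\cap R|}\big].$$

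The key point is that these $2^n$ scores are nonnegative and *sum to at most 1*, so few of them are large. On the other hand, every subset of the set we seek has a large score. We can therefore scan the coordinates once, always keeping the best-scoring sets.

## 1.3 Previous Work

The Random Walk model is due to Bartlett, Fischer and Höffgen [2]. The proof in [4] implements the Bounded Sieve of Bshouty and Feldman [3] and passes it to Jackson's algorithm, which in turn uses Freund's boosting algorithm [6]. The results of [4] were later applied or extended in [1, 11, 14].

Kalai, Samorodnitsky and Teng [12] showed how to recover a DNF from its large low-degree Fourier coefficients alone. Feldman [5] gave a much simpler way to do this, using a clipped iteration related to that of [15]. The shortest earlier proof of Theorem 1 that we know of feeds the sieve of [4] into Feldman's algorithm.

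We reuse, and reprove, several ideas from these works.

- The sampling procedure of Section 3 is from [4]. So is the idea of growing sets according to their noise-weighted Fourier mass: our score turns out to equal their $\mathcal T^{(I)}_{1/2}(r)$.
- Extending and pruning a list one coordinate at a time goes back to [8, 13], as does Equation (2).
- Lemma 4 is a form of Jackson's correlation bound [10]; see also [3, 5, 12].
- The clipped update and its squared-error analysis are Feldman's [5].

What we add is Lemma 6 and its use directly on the residual $r$. The following parts of the earlier proofs then disappear.

- *The outer learning algorithm.* The proof in [4] needs a booster and its reweighted distributions. Feldman's algorithm needs a second Fourier search, the Kushilevitz–Mansour algorithm [13], which it runs on its own hypothesis in each round. We need neither.
- *The construction of an estimator.* In [4] the weighted mass is estimated either by a walk of Poisson length with an auxiliary random subset, or by rejection sampling followed by inclusion–exclusion over $2^{|I|}$ estimates. Here it is the average displayed above.
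- *The accounting by degree.* The search in [4] has a degree cutoff and is bounded level by level using a generating function. The analysis in [5] deletes long terms and tracks the resulting error. Our algorithm has no degree parameter, and Parseval's identity bounds the whole search at once.

# 2 Preliminaries

## 2.1 The learning model

Inputs lie in $\{+1,-1\}^n$, and expectations over inputs are uniform. Labels lie in $\{0,1\}$, with 1 meaning TRUE. A *term* is the $\{0,1\}$-valued indicator of a conjunction of literals, and an *$s$-term DNF* is an OR of at most $s$ terms.

The *Random Walk oracle* for $f$ starts at a uniform point. At each later call it negates one uniformly chosen coordinate of the current point. It reports each point visited together with its label. The learner must output a hypothesis that can also be evaluated within its time bound. We assume that the learner knows $s$, and remove this assumption at the end of Section 6.

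## 2.2 Fourier analysis

The parities $\chi_S(x)=\prod_{i\in S}x_i$, for $S\subseteq[n]$, form an orthonormal basis for the real functions on the cube. Thus $r=\sum_S\hat r(S)\chi_S$, where $\hat r(S)=\mathbf E[r\chi_S]$, and Parseval's identity $\sum_S\hat r(S)^2=\mathbf E[r^2]$ holds.

We estimate expectations using Hoeffding's inequality [9]: the average of $m$ independent copies of a $[-1,1]$-valued random variable differs from its mean by more than $\tau$ with probability at most $2e^{-m\tau^2/2}$.

# 3 The Random Walk model

We use the walk only as a source of the following samples.

**Definition 2** *A* triple *$(x,y,R)$ consists of a uniform point $x$, an independent uniform subset $R\subseteq[n]$, and the point $y$ obtained from $x$ by replacing the coordinates in $R$ with fresh uniform bits.*

**Proposition 3** *The learner can generate independent triples, along with the labels $f(x)$ and $f(y)$. Each triple takes two phases, and a phase lasts more than $t$ steps with probability at most $ne^{-t/n}$.*

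**Proof:** In each step, toss a fair coin. On heads, advance the walk and record the index of the negated coordinate. On tails, stay put and record a uniformly random index. The index is uniform in both cases, so it is independent of the coin. Each step therefore multiplies a known, uniformly chosen coordinate by an independent fair sign.

A *$k$-phase* takes steps until it has recorded $k$ distinct indices. By symmetry these form a uniform $k$-element set. The stopping rule ignores the signs. Hence, given the past and the recorded indices, the phase leaves the coordinates in this set uniform and independent, and all other coordinates unchanged.

Run an $n$-phase to reach a point $x$ that is uniform and independent of the past. Then draw $k\sim\mathrm{Bin}(n,1/2)$ and run a $k$-phase. Let $R$ be its set of indices and $y$ its endpoint. This is a triple.

Finally, a phase outlasts $t$ steps only if those steps miss some index, which has probability at most $n(1-1/n)^t\le ne^{-t/n}$. $\square$

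# 4 The residual of a DNF

We next identify what the learner should look for. For the rest of the paper, let

$$q=\lceil(4s+2)/\epsilon\rceil,\qquad \theta=1/q.$$

Call a set $S$ *heavy for $r$* if $|\hat r(S)|\ge\theta$ and $2^{-|S|}\ge\theta$.

**Lemma 4** *Let $f$ be an $s$-term DNF, let $g$ take values in $[0,1]$, and let $h=\mathbf 1[g\ge1/2]$. If $\Pr[h\ne f]>\epsilon$, then some set is heavy for $r=f-g$.*

**Proof:** Let $T_1,T_2,\dots$ be the terms of $f$. Where $f=1$, some term holds and $r\ge0$. Where $f=0$, no term holds and $r\le0$. So at every point

$$|r|\le r\cdot\Big(2\sum_jT_j-1\Big).$$

Also $|r|\ge1/2$ wherever $h\ne f$, so $\mathbf E|r|>\epsilon/2\ge(2s+1)\theta$. It follows that $|\mathbf E[rT]|\ge\theta$ for some $T$ that is either a term of $f$ or the constant 1.

This $T$ is not identically zero. If $V$ is its set of variables, then

$$T=\prod_{i\in V}\frac{1\pm x_i}{2}=2^{-|V|}\sum_{S\subseteq V}\pm\chi_S .$$

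Thus $\mathbf E[rT]$ is an average of the numbers $\pm\hat r(S)$, and some $S\subseteq V$ has $|\hat r(S)|\ge\theta$. Since $|r|\le1$, we also have $\theta\le\mathbf E[T]=2^{-|V|}\le2^{-|S|}$. $\square$

# 5 Finding heavy sets via update parities

**Definition 5** *For $r\colon\{+1,-1\}^n\to[-1,1]$ and $I\subseteq[n]$, the* score *of $I$ is*

$$W(I)=\mathbf E\big[r(x)\,r(y)\,(-1)^{|I\cap R|}\big],$$

*where $(x,y,R)$ is a triple.*

**Lemma 6** *The scores satisfy*

$$W(I)=\sum_{S\supseteq I}2^{-|S|}\hat r(S)^2\qquad\text{and}\qquad\sum_{I\subseteq[n]}W(I)=\mathbf E[r^2]\le1.\tag{1}$$

**Proof:** Given $R$, the expectation of $\chi_S(x)\chi_{S'}(y)$ is 1 if $S=S'$ and $S\cap R=\emptyset$, and is 0 otherwise. Hence

$$\mathbf E[r(x)r(y)\mid R]=\sum_S\hat r(S)^2\,\mathbf 1[S\cap R=\emptyset].\tag{2}$$

The event $S\cap R=\emptyset$ has probability $2^{-|S|}$. Conditioned on it, $(-1)^{|I\cap R|}$ equals 1 if $I\subseteq S$ and is a fair sign otherwise. This gives the first identity.

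That identity says that each $S$ shares its weight $\hat r(S)^2$ equally among its $2^{|S|}$ subsets. The second identity therefore follows from Parseval's. $\square$

Given estimates $\widetilde W(I)$ of the scores, we use the following procedure.

> **Search.** Start with the list $\{\emptyset\}$. For $i=1,\dots,n$, add $I\cup\{i\}$ for each $I$ on the list, and then keep only the $2q^3$ sets with the largest values of $\widetilde W$. (Break ties arbitrarily, and keep all the sets if there are fewer.)

**Lemma 7** *If $|\widetilde W(I)-W(I)|\le\theta^3/4$ for all $I$, then the final list contains every set that is heavy for $r$.*

**Proof:** Call $I$ *promising* if $\widetilde W(I)\ge3\theta^3/4$. A promising set has $W(I)\ge\theta^3/2$. By (1) the scores are nonnegative and sum to at most 1, so there are at most $2q^3$ promising sets. Thus Search never discards one.

If $S$ is heavy, then by (1) every $I\subseteq S$ has $W(I)\ge2^{-|S|}\hat r(S)^2\ge\theta^3$, and so is promising. By induction, $S\cap[i]$ is on the list after step $i$. $\square$

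# 6 Learning DNF via Random Walks

Let $K=q^2+1$ and $m=\lceil32q^6\ln(2^{n+3}K/\delta)\rceil$. Write $\mathrm{clip}(u)$ for the point of $[0,1]$ nearest to $u$.

> **Learn.** Start with $g\equiv1/2$, and perform at most $K$ rounds of the following.
>
> 1. Draw $m$ new labeled triples, and let $r=f-g$. Let $\widetilde W(I)$ and $\tilde r(I)$ denote the sample averages of $r(x)r(y)(-1)^{|I\cap R|}$ and $r(x)\chi_I(x)$. These are computed only when needed.
> 2. Run Search, and choose the set $S$ on its list with the largest $|\tilde r(S)|$.
> 3. If $|\tilde r(S)|<3\theta/4$, leave the loop. Otherwise replace $g$ by $\mathrm{clip}(g+\frac\theta2\sigma\chi_S)$, where $\sigma$ is the sign of $\tilde r(S)$.
>
> Output $h=\mathbf 1[g\ge1/2]$.

**Proof of Theorem 1:** In each round, $r$ is fixed before the triples are drawn. By Hoeffding's inequality and a union bound, all $2^{n+1}$ averages in every round are within $\theta^3/4$ of their means, except with probability at most

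$$K\cdot2^{n+1}\cdot2e^{-m\theta^6/32}\le\delta/2.$$

Assume that they are all this accurate.

*The loop ends at the test in Step 3.* Whenever $g$ is updated, $\sigma\hat r(S)\ge3\theta/4-\theta^3/4\ge\theta/2$. Clipping never moves a value away from $f(x)\in\{0,1\}$, so the new residual $r'$ satisfies

$$\mathbf E[r'^2]\le\mathbf E\big[(r-\tfrac\theta2\sigma\chi_S)^2\big]=\mathbf E[r^2]-\theta\sigma\hat r(S)+\tfrac{\theta^2}4\le\mathbf E[r^2]-\tfrac{\theta^2}4.$$

Initially $\mathbf E[r^2]=1/4$, so there are at most $q^2<K$ updates.

*The output is accurate.* Suppose that $\Pr[h\neq f]>\epsilon$. By Lemma 4 the final residual has a heavy set $S^*$, and by Lemma 7 this set is on the final list. But $|\tilde r(S^*)|\ge\theta-\theta^3/4\ge3\theta/4$, so the algorithm would not have left the loop.

*The running time is polynomial.* We store $g$ as its sequence of at most $K$ signed parities, and evaluate it by replaying the updates. All the values that arise are multiples of $1/(2q)$. The labels then give the values of $r$ on the sample, and each round computes $O(nq^3)$ averages of $m$ numbers.

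Sampling takes at most $2Km$ phases. If any phase exceeds $\lceil n\ln(4nKm/\delta)\rceil$ steps, we halt and output the constant 0. By Proposition 3 this adds at most $\delta/2$ to the failure probability. The time is now $\mathrm{poly}(n,q,\log(1/\delta))$ on every run, whatever the target. $\square$

**Note:** If $s$ is unknown, try the guesses $s'=1,2,4,\dots$. For each guess, run Learn with accuracy $\epsilon/2$ and failure probability $\delta/(4s')$. Use the points $x$ of new triples to estimate the error of its output to within $\epsilon/4$, again in polynomial time and with failure probability $\delta/(4s')$. Accept if the estimate is at most $3\epsilon/4$. The failure probabilities sum to at most $\delta$. Barring a failure, the accepted hypothesis has error at most $\epsilon$, and acceptance comes no later than the first guess $s'\ge s$.

# 7 Discussion

## 7.1 The Noise Sensitivity model

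The same argument covers the $\rho$-Noise Sensitivity model of [4] for each constant $\rho\in(0,1)$. In the updating form of that model, the learner receives labeled triples in which each coordinate joins $R$ independently with probability $1-\rho$. Replace the sign $(-1)^{|I\cap R|}$ by $\prod_{i\in I}(\mathbf 1[i\notin R]-\rho)$. The factors are independent and have mean zero, so (2) gives

$$W(I)=(1-\rho)^{|I|}\sum_{S\supseteq I}\rho^{|S|}\hat r(S)^2,\qquad\sum_IW(I)=\sum_S\big(\rho(2-\rho)\big)^{|S|}\hat r(S)^2\le1.$$

Every subset of a heavy set now has score at least $\theta^c$, where $c=2+\lceil-\log_2(\rho(1-\rho))\rceil$. The proof goes through with list size $2q^c$, tolerance $\theta^c/4$, and $q^{2c}$ in place of $q^6$ in the definition of $m$.

## 7.2 Questions for further work

Our learner searches anew after each correction. Would a single search on $f$ itself, with a polynomially longer list, produce enough parities to approximate $f$ by a linear threshold of them?

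Gheorghiu [7] recently showed that DNF can be learned agnostically with membership queries in polynomial time, for any constant excess error. It would be interesting to know whether a random walk suffices for this too.
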